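# The Denoiser Call Complexity of Latent Domain Plug-and-Play Radio Map Estimation with a Nonnegative Linear Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent domain plug-and-play (PnP) radio map estimation denoises one spatial field per emitter, so a scene with $R$ emitters costs $R$ denoiser calls per iteration. This work asks how few calls suffice in total. We consider one black-box linear denoiser, shared by all emitters, that is symmetric, positive semidefinite and stochastic, with a known bound on its spectral gap. The measurements are noise-free, and the PnP objective is assumed to have a minimizer with positive spatial fields. Let $\kappa$ bound the curvature of the fitting term at that minimizer, relative to the penalty parameter. We show that the optimal number of calls for minimizing the objective to a small constant relative error is $R+R^{4/5}\kappa^{2/5}$, up to logarithmic factors. The lower bound covers all adaptive randomized algorithms, provided that $\kappa$ exceeds a constant and the number of sensors exceeds a polynomial in $R$ and $\kappa$. Both exponents come from the nonnegativity of the denoiser's weights: with signed weights and spectral gap $1/2$, the answer is $R\sqrt\kappa$. Only denoiser calls are counted, and no running-time gain is claimed.

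**Index Terms:** Radio map estimation, plug-and-play denoising, oracle complexity, lower bounds, Wishart matrices.

## I. Introduction

Radio map estimation (RME) infers received power over space and frequency from scattered sensors. PnP methods [2] regularize such problems by repeatedly calling an image denoiser, which is treated as a black box. The number of calls is therefore a natural measure of cost.

Xu, Cheng, Chen, Pu and Fu [1] lowered this cost by using the factorization of a radio map into spatial loss fields (SLFs) and power spectral densities (PSDs). Their `LaPnP` algorithm denoises the $R$ SLFs in place of the $K$ frequency bands. For symmetric linear denoisers with nonnegative weights, they wrote down the objective explicitly and studied its minimizers and the convergence of the iterates.

It was left open how far this saving can be pushed. One might guess that each emitter needs its own linear solve, and that each solve costs the square root of a condition number $\kappa$ [6], [7]. This suggests a floor of $R\sqrt\kappa$ calls. We show that the guess is right for filters with signed weights, but that both exponents are too large for nonnegative filters.

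**Contributions.** All results concern a shared linear denoiser (Assumption 1) and instances that have a minimizer with positive SLFs (Assumption 2).

- **A Lower Bound for All Algorithms.** For $\kappa$ above a constant and at least $(R\kappa)^8$ sensors, minimizing the objective of [1] within a fixed factor $1+\delta_0$ takes $\widetilde\Omega(R+R^{4/5}\kappa^{2/5})$ calls. This holds for the joint nonconvex problem, with noise-free data and any sensor placement.
- **A Matching Algorithm.** For noise-free data, $\widetilde O(R+R^{4/5}\kappa^{2/5})$ calls give enough information to approximate the global minimum, with polylogarithmic dependence on the accuracy. The main step learns the denoiser to spectral accuracy $\theta$ from $\widetilde O(\theta^{-2})$ calls, and this exponent is optimal.
- **The Role of Nonnegativity.** If signed weights are allowed and the spectral gap is $1/2$, the complexity in the same regime is $\widetilde\Theta(R\sqrt\kappa)$.

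**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $A^+$ is the pseudoinverse, and $\mathcal R(A)$ is the range. The relations $\ge,>$ are entrywise and $\preceq$ is the semidefinite order. $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. We write $A+\mu$ for $A+\mu I$. The symbols $c,c_i,\bar c,\bar c_0$ denote positive absolute constants. A tilde hides powers of $\ell=\log(2n\kappa/(g\delta))$, whose arguments are defined below.

## II. Problem Statement and Challenges Ahead

### A. Problem Statement

The region has $n\ge2$ cells, and sensors occupy a nonempty set $\varOmega\subseteq[n]$. Let $P$ be the coordinate projector onto $\varOmega$. The measurements form $Y=PY\in\mathbb R^{n\times K}$. The SLFs and PSDs are the columns of $S\in\mathbb R^{n\times R}$ and $C\in\mathbb R^{K\times R}$. Noise-free data have the form $Y=PS^\natural C^{\natural\top}$, and so have rank at most $R$.

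**Assumption 1.** The denoiser is $v\mapsto Wv$, where $W$ is symmetric, positive semidefinite and entrywise nonnegative. Moreover, $W\mathbf 1=\mathbf 1$ and $\lambda_2(W)\le1-g$ for a known $g\in(0,1]$.

This is the stochastic case of [1, Assumption 1], which includes the symmetrized non-local means filter of [3] with frozen weights. Put $\Lambda=I-W$ and $L=W^+\Lambda$. The regularizer induced by $W$ [1], [4] is $\mathcal E(S)=\operatorname{tr}(S^\top LS)$ if the columns of $S$ lie in $\mathcal R(W)$, and $+\infty$ otherwise. In particular,

$$\mathcal E(WV)=\langle WV,\;V-WV\rangle .\tag{1}$$

With a shared denoiser and fixed $\rho,\zeta>0$, the formulation in [1, Sec. IV-A] is

$$F^\star=\inf_{S\ge0,\;C\ge0}F(S,C),\qquad F(S,C)=\|Y-PSC^\top\|_F^2+\frac\rho2\,\mathcal E(S)+\zeta\|C\|_F^2 .\tag{2}$$

**Assumption 2.** Problem (2) has a minimizer $(S^\star,C^\star)$ with $S^\star>0$ and $2\|C^\star\|^2/\rho\le\kappa$, for a known $\kappa\ge1$.

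Positivity says that every estimated field reaches every cell. The constraint $C\ge0$ may be active. To interpret $\kappa$, take one emitter and full sampling. Computing the SLF from the optimal PSD then requires inverting $W+\mu\Lambda$ for some $\mu\ge1/\kappa$. For $\mu\le 1$, this matrix has condition number at most $\kappa$.

**Definition 1 (Call Model).** An algorithm is given $\varOmega,Y,R,\rho,\zeta,g,\kappa,\delta$. It accesses $W$ only through calls $v\mapsto Wv$, in exact arithmetic. Calls may be adaptive and randomized, their number is counted in the worst case, and other computation is free. A *$\delta$-solution* is a feasible pair with $F(S,C)\le(1+\delta)F^\star$.

### B. Existing Approaches

The convergence statements in [1] are asymptotic. For data domain PnP with kernel denoisers, Sinha et al. [5] bound the contraction factors of particular iterations. Neither work limits what other algorithms can do.

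For one general positive definite system, Braverman et al. [6] proved a randomized lower bound of $\sqrt\kappa$ products, up to logarithms. Dereziński, Epperly and Meyer [7] sharpened it to $\Omega(\sqrt\kappa\log(1/\varepsilon))$. We use the observation of [6] that adaptive queries to a Wishart matrix leave a Wishart Schur complement; see [8] for rectangular factors. These bounds impose no sign condition on the entries. Oracle bounds with nonnegative matrices are known for packing and covering linear programs [11].

The closest algorithmic work is by Jambulapati et al. [9], [10]. They recover a Laplacian to spectral accuracy $\theta$ from $\mathrm{poly}(1/\theta)$ products, times logarithmic factors, without optimizing the power of $\theta$. We adopt their idea of learning a preconditioner, together with their homotopy on a diagonal shift.

### C. Challenges in the Context of RME

Although $\Lambda$ is a Laplacian, a constant-factor approximation of it says little about the small eigenvalues of $W$. These eigenvalues govern (2) when $\kappa$ is large. The exact cost of each level of accuracy thus determines the final exponents.

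For the lower bound, a hard matrix must fit inside a nonnegative filter, and one call may help all $R$ emitters. In addition, the algorithm chooses $C$, so hardness for a fixed $C$ does not suffice.

## III. Proposed Method

### A. Problem Reformulation

Let $\mathcal Z$ be the space of vectors that are supported on $\varOmega$ and sum to zero. Put $Q=\Pi_{\mathcal Z}$ and $G=W\Lambda^+=\Lambda^+-\Pi$. We regard $H=QGQ$ as an operator on $\mathcal Z$, where $0\preceq H\preceq I/g$.

**Lemma 1.** Suppose that Assumptions 1 and 2 hold. Let $C^\star=\sum_j\sigma_ju_jv_j^\top$ be a thin singular value decomposition, and put $\mu_j=\rho/(2\sigma_j^2)\ge1/\kappa$. Then

$$\Pi S^\star=G\Psi,\qquad \Psi=\sum_j\sigma_j^{-1}(H+\mu_j)^{-1}QYu_jv_j^\top,\qquad F^\star\ge\frac g{2\kappa}\|QY\|_F^2 .$$

*Proof:* See Appendix A.

It is therefore enough to approximate $(H+\mu)^{-1}QY$ for all $\mu\ge1/\kappa$. This can be done before the PSDs are known.

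### B. Proposed Algorithm

Let $r=\operatorname{rank}Y\ge1$, and set

$$\theta=\tfrac12r^{-2/5}\kappa^{-1/5},\qquad \varepsilon=\frac1{210}\Big(\frac{\delta g^3}{n\kappa^3}\Big)^{1/2}.$$

*1) Learning the denoiser.* Using Theorem 1 below, find an explicit symmetric $N$ with

$$(1-\theta)\Lambda^+\preceq N\preceq(1+\theta)\Lambda^+ .\tag{3}$$

Define $Z=\sum_{i<k}(\Pi-N\Lambda)^iN$, where $k$ is the least integer with $\theta^k/g\le\varepsilon/(8\kappa)$. Applying $Z$ to a vector costs at most $k$ calls.

*2) Building a search space.* For $\nu\ge1/\kappa$, apply Chebyshev iteration [16] to $QZQ-Q+\nu$ on $\mathcal Z$, with preconditioner

$$M_\nu=QNQ-Q+\nu+2\theta .$$

A fixed number of steps from zero, specified in Appendix C, defines a linear map $T_\nu$. Form the approximate rational Krylov space [15]

$$\mathcal K=\operatorname{span}\big\{T_{2^i/\kappa}^{\,j}Qy:\ y\in\mathcal R(Y),\ 1\le i,j\le\lceil\log_2\varepsilon^{-2}\rceil\big\}.$$

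*3) Solving without further calls.* Call $W$ on a basis $V$ of $\operatorname{span}(\mathbf 1)+Z\mathcal K$. By (1), $F(S,C)$ is now known exactly whenever the columns of $S$ lie in $\mathcal R(WV)$.

> **Algorithm 1.**
> 1. Learn $N$ satisfying (3).
> 2. Compute $\mathcal K$, $V$ and $WV$.
> 3. Among feasible pairs with $\mathcal R(S)\subseteq\mathcal R(WV)$, return one whose objective is within a factor $1+\delta/3$ of the infimum.

### C. More Discussions

Step 1 costs about $\theta^{-2}$ calls and serves all emitters. It leaves a condition number of order $1+\theta\kappa$, so Step 2 costs about $r\sqrt{1+\theta\kappa}$ calls. Our choice of $\theta$ balances the two.

The purpose of Algorithm 1 is to show that the lower bound is attained. Step 1 solves semidefinite feasibility problems, and Step 3 is a nonconvex factorization. We do not propose it as a practical replacement for `LaPnP`.

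## IV. Performance Analysis

### A. Upper Bound

**Theorem 1 (Learning the Denoiser).** Suppose that Assumption 1 holds and $0<\theta\le1/2$. With probability at least $0.9$, a matrix satisfying (3) can be found using

$$O\Big(\big(\theta^{-2}+\log(2/g)\big)\log^3\big(n/(g\theta)\big)\Big)\ \text{ calls.}$$

*Proof:* See Appendix B.

**Theorem 2 (Sufficient Number of Calls).** Suppose that Assumptions 1 and 2 hold, $0<\delta\le1$, and $r=\operatorname{rank}Y\ge1$. With probability at least $0.9$, Algorithm 1 returns a $\delta$-solution using

$$O\big((r+r^{4/5}\kappa^{2/5})\,\ell^4\big)\ \text{ calls.}$$

*Proof:* See Appendix C.

The bound does not depend on the sampling rate. Without noise, $r\le R$. With noise, $r$ may be as large as $K$. However, for the subproblem in which $C$ is prescribed and Assumption 2 holds for that $C$, the same proof works with $\mathcal R(YC)$ in place of $\mathcal R(Y)$. In that case $r\le R$ for any noise.

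### B. Lower Bound

**Theorem 3 (Necessary Number of Calls).** There are absolute constants $c,\delta_0,\kappa_0>0$ with the following property. Let $R\ge1$, $\kappa\ge\kappa_0$, $K=R$ and $g=1/2$, and fix any $\varOmega$ with $|\varOmega|\ge(R\kappa)^8$. Suppose that an algorithm returns a $\delta_0$-solution with probability at least $1/2$ on every noise-free instance satisfying Assumptions 1 and 2. Then it needs at least

$$c\left(R+\frac{R^{4/5}\kappa^{2/5}}{\log^{1/5}(R\kappa)}\right)\ \text{ calls.}$$

*Proof:* See Appendix D.

Theorems 2 and 3 match up to logarithmic factors. The second term of the lower bound is proved with positive definite denoisers. The additive term $R$ uses singular denoisers and the range constraint in $\mathcal E$.

The exponents arise as follows. A Wishart matrix of order $d$ with $d+2R$ degrees of freedom resists $\Omega(d)$ calls for $R$ right-hand sides, and its condition number is about $(d/R)^2$. To fit inside a nonnegative filter, it is scaled to norm about $d^{-1/2}$. Its smallest eigenvalue is then about $R^2d^{-5/2}$. Equating this with $1/\kappa$ gives $d=R^{4/5}\kappa^{2/5}$.

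The exponent $2$ in Theorem 1 is also optimal. A smaller exponent $a$ would, after rebalancing $\theta$, give $\widetilde O(\kappa^{a/(2a+1)})$ calls for $R=1$, contradicting Theorem 3.

**Theorem 4 (Signed Weights).** Drop entrywise nonnegativity from Assumption 1, keep Assumption 2, and let $g=1/2$. For noise-free data, $O(R\sqrt\kappa\,\ell^4)$ calls suffice for a $\delta$-solution. Under the remaining conditions of Theorem 3, $cR\sqrt\kappa$ calls are necessary.

*Proof:* See Appendix E.

## V. Conclusion

For a shared nonnegative linear denoiser, noise-free data and positive optimal SLFs, latent domain PnP has worst-case call complexity $\widetilde\Theta(R+R^{4/5}\kappa^{2/5})$ when $\kappa$ and the number of sensors are large enough. Nonnegative weights make the denoiser cheap to learn, and what is learned serves every emitter. We have not determined the complexity for emitter-specific denoisers, for active constraints on the SLFs, or for the joint problem with noisy data.

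---

# Supplementary Material

## Appendix A. Proof of Lemma 1

The function $F(\cdot,C^\star)$ is convex and $S^\star>0$, so $S^\star$ also minimizes it without the sign constraint. Extend the $v_j$ to an orthonormal basis of $\mathbb R^R$. The objective separates in the vectors $Sv_j$.

For the added basis vectors, optimality gives $\mathcal E(S^\star v_j)=0$, hence $\Pi S^\star v_j=0$. For the others, $x=\sigma_jS^\star v_j$ minimizes $\|y-Px\|^2+\mu\mathcal E(x)$ with $y=Yu_j$ and $\mu=\mu_j$.

Put $\psi=(y-Px)/\mu$. Optimality says that $z^\top\psi=z^\top Lx$ for all $z\in\mathcal R(W)$. Taking $z=\mathbf 1$ gives $\psi\in\mathcal Z$. Taking $z=Wv$ for all $v$ gives $W\psi=\Lambda x$, so $\Pi x=G\psi$. Applying $Q$ to $\mu\psi=y-Px$ yields $(H+\mu)\psi=Qy$, which proves the formula for $\Pi S^\star$.

The value of this subproblem is

$$\mu^2\|\psi\|^2+\mu x^\top\psi=\mu\,(Qy)^\top(H+\mu)^{-1}Qy\ \ge\ \frac{\|Qy\|^2}{1+\kappa/g}.$$

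Sum over $j$ and add the unfitted energy $\|Y(I-\sum_ju_ju_j^\top)\|_F^2$. This gives the bound on $F^\star$. ∎

## Appendix B. Proof of Theorem 1

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. Such a matrix $X$ is a sum of terms $aa^\top$ in which each $a$ has at most two nonzero entries [12]. Indeed, with $x=X^{-1}\mathbf 1>0$,

$$X=\sum_{i<j}|X_{ij}|x_ix_j\Big(\frac{e_i}{x_i}-\frac{e_j}{x_j}\Big)\Big(\frac{e_i}{x_i}-\frac{e_j}{x_j}\Big)^{\!\top}+\sum_i\frac{e_ie_i^\top}{x_i}.\tag{4}$$

Write $A\approx_\epsilon B$ if $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$.

**Lemma 2 (Refinement).** Let $A$ be an unknown Stieltjes matrix, and let $B\succ0$ be known with $A\approx_\epsilon B$ and $\epsilon\le1/2$. With probability at least $1-\beta$, one can find $B'$ with $A\approx_{\epsilon/4}B'$ using $O(\epsilon^{-2}\log^2n\,\log(n/\beta))$ products with $A$.

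*Proof:* We use an approachability argument in the style of [13]. Searching only near $B$ keeps the number of rounds independent of $\epsilon$.

Let $\mathcal X$ be the convex set of Stieltjes matrices $X$ with $X\approx_\epsilon B$. It contains $A$. Put

$$E(X)=B^{-1/2}(A-X)B^{-1/2},\qquad q=\lceil\log n\rceil,\quad p=2q,\quad \eta=\epsilon/192,\quad T=4096p .$$

Since $n^{1/p}\le2$, the Schatten norm satisfies $\|E(X)\|_p\le4\epsilon$ on $\mathcal X$.

Suppose that $X_1,\dots,X_t$ have been chosen, and let $D=D_t=\sum_{s\le t}E(X_s)$. Put $M_1=B^{-1/2}D^q$ and $M_2=B^{-1/2}D^{q-1}$. Draw a fresh $\Gamma\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1/k)$ entries. Choose any $X_{t+1}\in\mathcal X$ with

$$X_{t+1}M_1\Gamma=AM_1\Gamma .\tag{5}$$

Such a matrix exists because $A\in\mathcal X$. A product with $D$ costs one product with $A$, so the round costs $(q+1)k$ products.

For each pair $i,j$, rows $i$ and $j$ of $M_1$ and $M_2$ span at most four dimensions. Take $k=O(\eta^{-2}\log(nT/\beta))$. The Gaussian singular value bound [17, Thm. 4.6.1] and a union bound over pairs show that, with probability at least $1-\beta/T$,

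$$|a^\top M_1(I-\Gamma\Gamma^\top)M_2^\top a|\le\eta\,\|M_1^\top a\|\,\|M_2^\top a\|$$

for every $a$ with at most two nonzero entries. By (4) and Cauchy–Schwarz, every $X\in\mathcal X$ then satisfies

$$\begin{aligned}\big|\operatorname{tr}\big(XM_1(I-\Gamma\Gamma^\top)M_2^\top\big)\big|&\le\eta\sqrt{\operatorname{tr}(M_1^\top XM_1)\operatorname{tr}(M_2^\top XM_2)}\\&\le\tfrac32\eta\,\|D^q\|_F\|D^{q-1}\|_F\le3\eta\|D\|_p^{p-1}.\end{aligned}$$

Apply this to $A$ and to $X_{t+1}$, and use (5). With $E=E(X_{t+1})$, we obtain

$$|\operatorname{tr}(D^{p-1}E)|=\big|\operatorname{tr}\big((A-X_{t+1})M_1M_2^\top\big)\big|\le6\eta\|D\|_p^{p-1}.$$

The squared Schatten norm obeys the smoothness inequality [14]

$$\|D+E\|_p^2\le\|D\|_p^2+2\|D\|_p^{2-p}\operatorname{tr}(D^{p-1}E)+(p-1)\|E\|_p^2,$$

where the middle term is zero if $D=0$. Hence $x_t=\|D_t\|_p$ satisfies $x_{t+1}^2\le x_t^2+12\eta x_t+16p\epsilon^2$.

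Summing shows that $x=\max_{t\le T}x_t$ obeys $x^2\le12\eta Tx+16p\epsilon^2T$. Therefore

$$\|D_T/T\|\le12\eta+4\epsilon\sqrt{p/T}=\epsilon/8 .$$

Let $B'=T^{-1}\sum_tX_t$. Then $\pm(A-B')\preceq(\epsilon/8)B\preceq(\epsilon/4)B'$. ∎

To prove the theorem, note that $\Lambda+s$ is a Stieltjes matrix for every $s>0$, because $W\ge0$. Start from $\Lambda+2\approx_{1/2}2I$. Lemma 2 turns $\Lambda+s\approx_{1/2}B$ into $\Lambda+s\approx_{1/8}B'$. This implies $\Lambda+s'\approx_{1/2}B'$ for all $s'\in[3s/4,s]$. After $O(\log(1/(g\theta)))$ stages we reach $s=g\theta/2$.

Keep this shift and apply Lemma 2 with $\epsilon=1/2,1/8,\dots$ until $\Lambda+s\approx_{\theta/2}B$. The costs of these stages form a geometric series. Since

$$(1+\theta/2)^{-1}\Lambda^+\preceq\Pi(\Lambda+s)^{-1}\Pi\preceq\Lambda^+,$$

the matrix $N=\Pi B^{-1}\Pi$ satisfies (3). Taking $\beta$ to be $0.1$ divided by the number of stages gives the stated count. ∎

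## Appendix C. Proof of Theorem 2

Assume that (3) holds.

*Accuracy of $T_\nu$.* We have $\Lambda^{1/2}Z\Lambda^{1/2}=\Pi-(\Pi-\Lambda^{1/2}N\Lambda^{1/2})^k$. Thus $Z$ is symmetric and $\|Z-\Lambda^+\|\le\varepsilon/(8\kappa)$. The same bound holds for $\|\tilde H-H\|$, where $\tilde H=QZQ-Q$. In particular, $\tilde H+\nu\approx_{1/2}H+\nu$ for $\nu\ge1/\kappa$.

By (3), $QNQ-Q$ lies between $H-\theta(H+1)$ and $H+\theta(H+1)$. Hence

$$(1-\theta)(H+\nu)\preceq M_\nu\preceq(1+\theta+3\theta\kappa)(H+\nu).$$

The preconditioned spectrum therefore lies in a known interval with endpoint ratio $O(1+\theta\kappa)$. After $O(\sqrt{1+\theta\kappa}\,\log(1/\varepsilon))$ Chebyshev steps,

$$\|(\tilde H+\nu)^{1/2}T_\nu(\tilde H+\nu)^{1/2}-I\|\le\varepsilon/4 .$$

Together with the resolvent identity, this gives

$$\|\nu T_\nu-\nu(H+\nu)^{-1}\|\le\varepsilon .\tag{6}$$

*All shifts at once.* Suppose that $\mu\in[\nu/2,\nu]$ for a grid point $\nu=2^i/\kappa$, and put $a=1-\mu/\nu\le1/2$. Then

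$$(H+\mu)^{-1}=\nu^{-1}\sum_{j\ge0}a^j\big(\nu(H+\nu)^{-1}\big)^{j+1}.$$

Replace $(H+\nu)^{-1}$ by $T_\nu$, and keep only the powers used in $\mathcal K$. By (6), the error is at most

$$\nu^{-1}\Big(\varepsilon\sum_{j\ge0}(j+1)(3/4)^j+2\varepsilon\Big)\le\frac{18\varepsilon}{\mu}.$$

If $\mu$ exceeds every grid point, then $\mu\ge1/(\kappa\varepsilon^2)$, and we use the approximation $0$. In both cases, $\sqrt\mu$ times the error is at most $18\varepsilon\sqrt\kappa$. By Lemma 1, there is $\tilde\Psi$ with columns in $\mathcal K$ such that

$$\sqrt{\rho/2}\,\|\tilde\Psi-\Psi\|_F\le18\varepsilon\sqrt\kappa\,\|QY\|_F .$$

Also, $\sqrt{\rho/2}\,\|\Psi\|_F\le\sqrt\kappa\,\|QY\|_F$ and $\|Z\|\le2/g$. Hence $E=Z\tilde\Psi-\Lambda^+\Psi$ satisfies

$$\sqrt{\rho/2}\,\|E\|_F\le37\varepsilon\sqrt\kappa\,\|QY\|_F/g .$$

*A feasible competitor.* Let $e\in\mathbb R^R$ list the column norms of $E$. Put $D=WE+\mathbf 1e^\top\ge0$ and $\tilde S=S^\star+D>0$. By Lemma 1, $\tilde S-WZ\tilde\Psi$ has constant columns, so $\mathcal R(\tilde S)\subseteq\mathcal R(WV)$.

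We have $\|D\|_F\le2\sqrt n\|E\|_F$ and $\mathcal E(D)\le\|E\|_F^2$. Since $S^\star$ minimizes the quadratic $F(\cdot,C^\star)$ without the sign constraint,

$$\begin{aligned}F(\tilde S,C^\star)-F^\star&=\|PDC^{\star\top}\|_F^2+\tfrac\rho2\mathcal E(D)\le5n\kappa\cdot\tfrac\rho2\|E\|_F^2\\&\le10\cdot37^2\,\varepsilon^2n\kappa^3g^{-3}F^\star\le\delta F^\star/3 .\end{aligned}$$

Step 3 thus returns a value of at most $(1+\delta/3)^2F^\star\le(1+\delta)F^\star$.

*Number of calls.* There are $O(r\ell^2)$ applications of the maps $T_\nu$. Each uses $O(\sqrt{1+\theta\kappa}\,\ell)$ applications of $Z$, and each of those uses $O(\ell)$ calls. With Theorem 1, the total is $O\big((\theta^{-2}+r\sqrt{1+\theta\kappa})\ell^4\big)$. Substituting $\theta$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

Set $\mu=2/\kappa\le1/2$, $\rho=2\mu$ and $\eta=10^{-5}\mu^2/R^3$. Choose disjoint blocks of sensors. Let $\mathcal H\subseteq\mathcal Z$ consist of the vectors that vanish outside the blocks and sum to zero on each block. All our instances have the form

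$$W=\tfrac12\big(\mathbf 1\mathbf 1^\top/n+I-\Pi_{\mathcal H}\big)+W_{\mathcal H},\qquad Y=Y_0+hP\mathbf 1\mathbf 1_R^\top .\tag{7}$$

Here $0\preceq W_{\mathcal H}\preceq\frac12\Pi_{\mathcal H}$, and $Y_0$ has $R$ orthonormal columns in $\mathcal H$. Such a $W$ satisfies Assumption 1 with $g=1/2$ whenever $W\ge0$. For $h\ge1$ we have $Y\ge0$, so the data are noise-free with $C^\natural=I$.

### A. Controlling the Joint Minimizer

Define

$$X_0=W(W+\mu\Lambda)^{-1}Y_0,\qquad X_1=X_0+h\mathbf 1\mathbf 1_R^\top,\qquad \Delta=\zeta I-\mu X_0^\top LX_0,$$

and put $F_1=\langle Y_0,Y_0-X_0\rangle+\zeta R$.

**Lemma 3.** Suppose that

$$X_0^\top X_0\succeq I/16,\qquad \mu/16\le\zeta\le1,\qquad\|\Delta\|\le\eta\zeta .\tag{8}$$

If $h$ exceeds a threshold depending only on $n,R,\mu$, then Assumption 2 holds. Moreover, $F_1\le2R$, and every $\delta$-solution with $\delta\le1$ satisfies

$$\|P(SC^\top-X_1)\|_F^2\le(\delta+3\eta)F_1 .\tag{9}$$

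*Proof:* The columns of $X_0$ lie in $\mathcal H\cap\mathcal R(W)$. The eigenvalues of $W(W+\mu\Lambda)^{-1}$ lie in $[0,1]$, so $\|X_0\|\le1$ and $F_1\le2R$.

Since $W(Y_0-X_0)=\mu\Lambda X_0$, we have $S^\top(Y_0-X_0)=\mu S^\top LX_0$ whenever $\mathcal E(S)<\infty$. Expand the fitting term around $X_1$ and complete the square in $S$, as in dual certificates for the factored nuclear norm [20]. This gives

$$F(S,C)=F_1+\|P(SC^\top-X_1)\|_F^2+\mu\mathcal E(S-X_0C)+\operatorname{tr}(C^\top\Delta C)-\operatorname{tr}\Delta .$$

The pair $(X_1,I)$ is feasible and has value $F_1$. If $F(S,C)\le(1+\delta)F_1$, then $\zeta\|C\|_F^2\le2F_1$. As $\zeta R\le F_1$, it follows that

$$\|P(SC^\top-X_1)\|_F^2+\mu\mathcal E(S-X_0C)\le(\delta+3\eta)F_1 .\tag{10}$$

This proves (9).

Now take any feasible pair with $F\le F_1$, and put $S_0=\Pi_{\mathcal H}S$. Then $\|C\|_F^2\le32R/\mu$. Since $\lambda_2(W)\le1/2$, we have $\mathcal E(\cdot)\ge\|\Pi\,\cdot\|_F^2$. Thus (10), with $\delta=0$, gives

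$$\|S_0C^\top-X_0\|_F^2\le6\eta R,\qquad\|S_0-X_0C\|_F^2\le6\eta R/\mu .$$

Consequently,

$$\|CC^\top-I\|\le4\|X_0(CC^\top-I)\|_F\le4\sqrt{6\eta R}\,\big(1+\sqrt{32R}/\mu\big)\le\frac1{4\sqrt R}.$$

In particular, $2\|C\|^2/\rho\le\kappa$. Also, $(CC^\top)^{-1}\mathbf 1_R\ge\frac23\mathbf 1_R$, and each column of $C\ge0$ has sum at least $\sqrt3/2$. Therefore

$$C^{-1}\mathbf 1_R=C^\top(CC^\top)^{-1}\mathbf 1_R\ge\tfrac12\mathbf 1_R .$$

Write $S=h\mathbf 1(C^{-1}\mathbf 1_R)^\top+S'$. Then $\|PS'C^\top\|_F\le\sqrt R+1$ and $\|\Pi S'\|_F^2\le\mathcal E(S)\le2R/\mu$. These inequalities bound $S'$ in terms of $n,R,\mu$ alone, so $S>0$ for large $h$. The feasible set $\{F\le F_1\}$ is nonempty, closed and bounded, and hence contains a global minimizer. ∎

### B. Hardness of $R$ Shifted Wishart Systems

Let $\mathcal W_m$ be the law of $\Xi\Xi^\top$, where $\Xi\in\mathbb R^{m\times(m+2R)}$ is standard Gaussian. For $A\sim\mathcal W_m$ with $m\ge2$, we use three standard facts. The first two follow from Bartlett's decomposition and block inversion [18, Sec. 3.2]. The third follows from [19, Prop. 10.2] and rotation invariance.

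- **(W1)** Write the first column of $A$ as $(\alpha,\sqrt\alpha\,\gamma)$. Then $\alpha\sim\chi^2_{m+2R}$ and $\gamma\sim\mathcal N(0,I_{m-1})$. The Schur complement of $\alpha$ has law $\mathcal W_{m-1}$, and the three are independent.
- **(W2)** $A^{-1}e_1$ has the law of $(1,\gamma/\sqrt{\alpha_2})/\alpha_1$, for independent $\gamma\sim\mathcal N(0,I_{m-1})$, $\alpha_1\sim\chi^2_{2R+1}$ and $\alpha_2\sim\chi^2_{2R+2}$.
- **(W3)** $\mathbb EA^{-1}=I/(2R-1)$ and $\mathbb E\,\lambda_{\min}(A)^{-1/2}\le e\sqrt{m+2R}/(2R)$.

**Lemma 4.** There are constants $c_1,c_2,\bar c_0$ with the following property. Let $d\ge\bar c_0R$, $A\sim\mathcal W_d$ and $\lambda=c_1R^2/d$. Then $\Pr(A\succeq\lambda I)\ge0.995$. If $\hat x_1,\dots,\hat x_R$ are computed from at most $10^{-4}d$ adaptive products with $A$, then for an independent uniform $j\in[R]$,

$$\Pr\big(\|\hat x_j-(A+\lambda)^{-1}e_j\|^2\ge c_2d/R^3\big)\ge0.96 .$$

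*Proof:* We may assume that the algorithm is deterministic and makes exactly $T=\lfloor10^{-4}d\rfloor$ orthonormal queries. Let $J=[e_1,\dots,e_R]$. After $t$ queries, collect them in $V$. Let $O$ be an orthonormal basis of their complement, which has dimension $m=d-t$. Define

$$A_t=O^\top AO-O^\top AV(V^\top AV)^{-1}V^\top AO,$$

$$\Phi_t=O^\top J-O^\top AV(V^\top AV)^{-1}V^\top J .$$

The transcript determines $\Phi_t$, and block elimination gives

$$O^\top A^{-1}J=A_t^{-1}\Phi_t .\tag{11}$$

Rotate $O$ so that its first column is the next query. The new information is then exactly the first column of $A_t$. By (W1) and induction, $A_t\sim\mathcal W_m$ conditionally on the transcript. Moreover,

$$\Phi_{t+1}=\big[-\gamma/\sqrt\alpha,\ I_{m-1}\big]\,\Phi_t .\tag{12}$$

Since $\mathbb E\|\gamma\|^2/\alpha=(m-1)/(m+2R-2)\le1$, this gives $\mathbb E\|\Phi_te_j\|^2\le1$ for all $t$ and $j$.

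*One query removes little volume.* The ratio $\det(\Phi_{t+1}^\top\Phi_{t+1})/\det(\Phi_t^\top\Phi_t)$ is unchanged when $\Phi_t$ is multiplied on the right by an invertible matrix. So assume that $\Phi_t$ has orthonormal columns and first row $(a,0,\dots,0)$, with $a\in[0,1]$. Only its first column is then affected by $\gamma$ in (12).

Put $k=m-R$. After projecting out the other columns, the ratio equals

$$\big\|\sqrt{1-a^2}\,e_1-a\,s\,u\big\|^2=(1-a^2+a^2s^2)(1-\beta u_1).$$

Here $u$ is uniform on the unit sphere of $\mathbb R^k$. The variable $s^2$ is a ratio of independent $\chi^2_k$ and $\chi^2_{m+2R}$ variables, independent of $u$. The number $\beta\in[0,1]$ depends only on $a$ and $s$. In particular, the ratio is almost surely positive.

By concavity of the logarithm,

$$\mathbb E\log(1-a^2+a^2s^2)\ge a^2\,\mathbb E\log s^2\ge a^2(1-\mathbb Es^{-2})\ge-\frac{3R+2}{k-2}.$$

By the symmetry of $u_1$,

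$$\mathbb E\log(1-\beta u_1)\ge\tfrac12\mathbb E\log(1-u_1^2)\ge-\tfrac12\mathbb E\frac{u_1^2}{1-u_1^2}=-\frac1{2(k-3)}.$$

Since $k-3\ge d/2$, each query lowers the expected log-determinant by at most $12R/d$.

Put $\xi_j=\|\Phi_Te_j\|^2$. Hadamard's inequality and $\mathbb E\xi_j\le1$ give

$$\sum_j\mathbb E(\xi_j-1-\log\xi_j)\le12RT/d\le0.0012R .$$

The function $\xi-1-\log\xi$ is nonnegative, and it exceeds $0.19$ for $\xi\le1/2$. For uniform $j$, it follows that $\Pr(\xi_j\le1/2)\le0.01$.

*The remaining solution is unpredictable.* Condition on the transcript and on $j$. By (W2), the component of $A_T^{-1}\Phi_Te_j$ orthogonal to $\Phi_Te_j$ has the law of $\sqrt{\xi_j}\,\gamma/(\alpha_1\sqrt{\alpha_2})$. This is a mixture of centered isotropic Gaussians, so among balls of a given radius the centered one has the most mass.

With probability at least $0.99$, we have $\alpha_1,\alpha_2\le1200R$ and $\|\gamma\|^2\ge d/2$. By (11), for a suitable $c_2$,

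$$\Pr\big(\|\hat x_j-A^{-1}e_j\|^2\ge4c_2d/R^3\big)\ge0.98 .$$

*The shift.* By (W2), (W3) and Markov's inequality, $\|A^{-1}e_j\|^2\le\bar c\,d/R^3$ with probability at least $0.99$, and $\lambda_{\min}(A)\ge c_3R^2/d$ with probability at least $0.995$. On these events,

$$\|(A+\lambda)^{-1}e_j-A^{-1}e_j\|\le(c_1/c_3)\|A^{-1}e_j\|\le\sqrt{c_2d/R^3},$$

provided that $c_1\le c_3$ is small enough. The triangle inequality finishes the proof. ∎

### C. The Term $R^{4/5}\kappa^{2/5}$

Put $\ell_0=\log(R\kappa)$ and, for a small constant $c_4$,

$$d=\big\lfloor c_4(\kappa R^2)^{2/5}\ell_0^{-1/5}\big\rfloor,\quad\lambda=\frac{c_1R^2}d,\quad\omega=\frac\mu{(1-\mu)\lambda},\quad b=\Big\lceil\frac{1600R}{\eta^2\mu^2}\Big\rceil .$$

For large $\kappa_0$, we have $d\ge\ell_0$ and $b(d+1)\le(R\kappa)^8$. In this subsection assume that $d\ge\bar c_0R$.

Use $b$ blocks of $d+1$ sensors. Let $U_i\in\mathbb R^{n\times d}$ be an orthonormal basis of the zero-sum vectors on block $i$. With independent $A_i\sim\mathcal W_d$, set

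$$W_{\mathcal H}=\omega\sum_iU_iA_iU_i^\top,\qquad Y_0=b^{-1/2}\sum_iU_iJ .$$

*The denoiser is admissible.* Within block $i$, an off-diagonal entry of $U_iA_iU_i^\top$ is a sum of $d+2R$ independent products of two centered Gaussians of variance at most one. Its mean is $-(d+2R)/(d+1)\ge-2$.

Apply Bernstein's inequality and the Gaussian norm bound [17, Thms. 2.8.1 and 4.4.5], with a union bound over at most $e^{16\ell_0}$ entries. With probability at least $0.995$, all these entries are at least $-\bar c\sqrt{d\ell_0}$ and all $\|A_i\|\le\bar cd$.

Since $\omega\le4d/(c_1\kappa R^2)$, a small $c_4$ ensures that

$$\omega\,\bar c\sqrt{d\ell_0}\le\frac1{2(d+1)},\qquad\omega\,\bar c\,d\le\frac12 .\tag{13}$$

The first inequality gives $W\ge0$, because $I-\Pi_{\mathcal H}$ averages over each block. The second gives $W_{\mathcal H}\preceq\frac12\Pi_{\mathcal H}$. On this event,

$$U_i^\top X_0=\frac{J-\lambda(A_i+\lambda)^{-1}J}{(1-\mu)\sqrt b}.\tag{14}$$

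*Condition (8) holds.* For $a>0$, write $w=\omega a$ and define

$$f(a)=\frac{\mu w(1-w)}{(w+\mu(1-w))^2}\ \text{ if }w\le\tfrac12,\qquad f(a)=0\ \text{ otherwise.}$$

Then $0\le f(a)\le\min\{1/4,\lambda/a\}$, and $f(a)\ge\mu/4$ for $\lambda\le a\le1/(2\omega)$. By rotation invariance, $\mathbb E\,J^\top f(A_i)J$ is a multiple of $I$. Define $\zeta$ to be that multiple.

The event $\lambda I\preceq A_i\preceq I/(2\omega)$ has probability at least $0.99$. With (W3), this gives $\mu/16\le\zeta\le\min\{1/4,\lambda/R\}$. We now intersect the admissibility event with three more events.

1. On the admissibility event, $\mu X_0^\top LX_0=b^{-1}\sum_iJ^\top f(A_i)J$. This average has mean squared Frobenius deviation at most $R/(16b)$. Thus $\|\Delta\|\le\eta\zeta$, except with probability $0.01$.
2. Except with probability $0.02$, at least half of the blocks have $A_i\succeq\lambda I$. Then (14) gives $X_0^\top X_0\succeq I/8$.
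3. By (14), $\langle Y_0,Y_0-X_0\rangle\le(\lambda/b)\sum_i\operatorname{tr}(J^\top A_i^{-1}J)$. The right side has mean at most $\lambda$. Thus $F_1\le101\lambda$, except with probability $0.01$.

The intersection $\mathcal G$ has probability at least $0.95$. Fix $h$ as in Lemma 3. On $\mathcal G$, Assumptions 1 and 2 hold. The inputs $Y,\rho,\zeta$ do not depend on the draws $A_i$.

*Few calls fail.* Consider an algorithm that makes at most $10^{-4}d$ calls, and fix its random choices. Outside $\mathcal G$, stop it at the same budget and define its output arbitrarily if needed. From its output form

$$\hat x_{ij}=\lambda^{-1}\big(e_j-(1-\mu)\sqrt b\,U_i^\top SC^\top e_j\big).$$

Given the other blocks, a call to $W$ can be simulated by one product with $A_i$. Lemma 4 therefore applies to each $i$. By Markov's inequality, with probability at least $0.92$, at least half of the pairs $(i,j)$ satisfy

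$$\|\hat x_{ij}-(A_i+\lambda)^{-1}e_j\|^2\ge c_2d/R^3 .$$

When this event and $\mathcal G$ both occur, (14) gives

$$\|P(SC^\top-X_1)\|_F^2\ge\sum_i\|U_i^\top(SC^\top-X_0)\|_F^2\ge\frac{\lambda^2}b\cdot\frac{bR}2\cdot\frac{c_2d}{R^3}=\frac{c_1c_2}2\lambda .$$

By (9), a $\delta_0$-solution makes the left side at most $101(\delta_0+3\eta)\lambda$. For small $\delta_0$ and large $\kappa_0$, these two bounds are incompatible. The success probability conditional on $\mathcal G$ is thus at most $0.08/0.95<1/2$. Averaging over the algorithm's random choices shows that more than $10^{-4}d$ calls are necessary.

### D. The Term $R$

Use one block of $2R+2$ sensors, grouped into pairs, so that $\dim\mathcal H=2R+1$. Let $\mathcal V_0\subset\mathcal H$ be the $R$-dimensional space of vectors that are constant on pairs, and let $Y_0$ be an orthonormal basis of it. For an $R$-dimensional subspace $\mathcal V\subset\mathcal H$, set

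$$W_{\mathcal H}=\tfrac12\Pi_{\mathcal V},\qquad\zeta=\mu/(1+\mu)^2 .$$

Then $X_0=\Pi_{\mathcal V}Y_0/(1+\mu)$ and $X_0^\top LX_0=X_0^\top X_0$.

At $\mathcal V=\mathcal V_0$, the matrix $I-\Pi_{\mathcal H}+\Pi_{\mathcal V}$ averages over pairs. Hence every entry of $W$ is at least $1/(2n)$, and $\Delta=0$. By continuity, Assumption 1 and (8) hold on a neighborhood of $\mathcal V_0$. Draw $\mathcal V$ uniformly from this neighborhood, and fix $h$ as in Lemma 3.

For a $\delta_0$-solution, the columns of $S_0=\Pi_{\mathcal H}S$ lie in $\mathcal V$, because $\mathcal E(S)<\infty$. If $\delta_0+3\eta\le1/64$, then (9) gives $\|S_0C^\top-X_0\|_F^2\le R/32$. All $R$ singular values of $X_0$ are at least $1/4$, so $\operatorname{rank}S_0\ge R/2$. A successful algorithm therefore names at least $R/2$ independent vectors of $\mathcal V$.

Suppose first that $\mathcal V$ is uniform among all $R$-dimensional subspaces of $\mathcal H$. A call is equivalent to a product $\Pi_{\mathcal V}v$ with $v\in\mathcal H$. After $T<R/2$ calls, let $\mathcal V'$ be the span of the answers $\Pi_{\mathcal V}v$, and let $\mathcal V''$ be the span of the vectors $v-\Pi_{\mathcal V}v$.

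By rotation invariance and induction on the calls, $\mathcal V$ is conditionally the sum of $\mathcal V'$ and a uniform subspace of $\mathcal H\cap(\mathcal V'+\mathcal V'')^\perp$. That subspace is proper, since $\dim\mathcal V''\le R$. Any named vector outside $\mathcal V'$ thus lies in $\mathcal V$ with probability zero. As $\dim\mathcal V'<R/2$, naming $R/2$ independent vectors of $\mathcal V$ is a null event. It stays null after conditioning on the neighborhood, so at least $R/2$ calls are necessary.

If $d<\bar c_0R$, this bound alone proves Theorem 3. Otherwise, take the larger of the bounds $R/2$ and $10^{-4}d$. ∎

## Appendix E. Proof of Theorem 4

For the upper bound, $g=1/2$ gives $\Pi\preceq\Lambda^+\preceq2\Pi$. Hence $N=\frac43\Pi$ satisfies (3) with $\theta=1/3$, at no cost. Appendices A and C use the sign of the entries of $W$ only to obtain (3). They therefore give $O(R\sqrt\kappa\,\ell^4)$ calls.

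For the lower bound, repeat Appendix D-C with $d=\lfloor c_4R\sqrt\kappa\rfloor$. The first inequality in (13) is no longer needed. The second holds for small $c_4$, since $\omega d\le4c_4^2/c_1$. For large $\kappa_0$, we still have $d\ge\max\{\ell_0,\bar c_0R\}$ and $b(d+1)\le(R\kappa)^8$. Lemma 3 does not use $W\ge0$, so the rest of the argument is unchanged, and more than $10^{-4}d$ calls are necessary. ∎
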